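\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sum}{\mathcal{S}}

\title{An Elementary Proof of Kamat's Bounds\\ for the Binary Instrumental Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the characterization in \cite{kamat} of the identified sets for the joint distribution of potential outcomes with and without instrument monotonicity, including the sharp bounds on the probability of every event. As in the original result, the outcome, treatment and instrument are binary, the instrument is exogenous, and the data are compatible with monotonicity. The original proof enumerates vertices and facets of polyhedra by computer. I obtain both sets from one lemma on sums of $2\times2$ tables and attain the bounds with explicit distributions.
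\end{abstract}

\section{Introduction}

This paper revisits a result of \cite{kamat} on what the monotonicity assumption of \cite{ia} reveals about the joint distribution of potential outcomes. The model has potential outcomes $Y_0,Y_1$, potential treatments $D_0,D_1$ and a nondegenerate instrument $Z$, all with values in $\{0,1\}$. The researcher observes $(Y,D,Z)$, where
\begin{align*}
D=D_Z \quad\text{and}\quad Y=Y_D~.
\end{align*}
Exogeneity of the instrument,
\begin{align}\label{eq:exo}
(Y_0,Y_1,D_0,D_1)\perp Z~,
\end{align}
is maintained throughout. The question is how the identified set for the distribution of $(Y_0,Y_1)$ changes when one also assumes
\begin{align}\label{eq:mono}
D_1\geq D_0~.
\end{align}

For data compatible with \eqref{eq:mono}, the assumption does not improve the bounds on the marginal distributions of $Y_0$ and $Y_1$ \citep{bp,hv,kit21}. \cite{kamat} discovered that it can improve those on the joint distribution.\footnote{All comparisons are with the arXiv version of October 2019. \cite{bsv26}, who quantify the identifying power of monotonicity, cite a 2026 version that I have not consulted.} He described both identified sets, found the sharp bounds on every event, and deduced exactly when the two sets differ. His proof rests on the output of vertex and facet enumeration algorithms. For the set without monotonicity, proofs that need no computer are available; see Remark \ref{rem:E}. I am not aware of one for the set with monotonicity, or for the result as a whole.

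In this paper, I prove the whole result by hand. Under monotonicity, the distribution of $(Y_0,Y_1)$ is a sum of three $2\times2$ tables, one each for never-takers, always-takers and compliers. The data fix four of their six margins, and a candidate distribution fixes the other two. The only remaining freedom is to move mass from one diagonal to the other. Moving as much as possible in one direction reaches or passes the candidate, and so does moving as much as possible in the other, so the candidate is a mixture of the two extremes. The same argument with the complier table set to zero gives the identified set without monotonicity. The proof uses no duality, no elimination of variables and no general existence theorem for couplings.

\section{Identification Analysis}

Write $P_{y,d|z}=\text{Prob}\{Y=y,D=d\mid Z=z\}$. Under \eqref{eq:exo}, a distribution $Q$ of $(Y_0,Y_1,D_0,D_1)$ generates the data exactly when
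\begin{align}\label{eq:data}
Q\{Y_d=y,\ D_z=d\}=P_{y,d|z}\quad\text{for all } y,d,z\in\{0,1\}~.
\end{align}
Let $\Theta_E$ collect the distributions of $(Y_0,Y_1)$ under all such $Q$, and let $\Theta_{EM}$ collect those that arise when also $Q\{D_1\ge D_0\}=1$. I view their elements as real functions on the subsets of $\{0,1\}^2$. Both sets are convex, because the restrictions on $Q$ are linear, and $\Theta_{EM}\subseteq\Theta_E$.

Like \cite{kamat}, I assume that
\begin{align}\label{eq:P}
P_{y,0|0}\ge P_{y,0|1}\quad\text{and}\quad P_{y,1|1}\ge P_{y,1|0}\quad\text{for } y\in\{0,1\}~,
\end{align}
which is the condition for the data to be compatible with monotonicity \citep{bp,kit15}.

To state the bounds, let $i,j$ range over $\{0,1\}$, write $i'=1-i$ and $j'=1-j$, and put
\begin{align*}
s_{ij}=P_{i,0|0}+P_{i',0|1}+P_{j',1|0}+P_{j,1|1}~,\qquad
\delta_{ij}=\min\{P_{i,0|1},P_{j,1|0}\}~.
\end{align*}
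On the three-point events $\B_{ij}=\{(i,j),(i,j'),(i',j)\}$, define
\begin{align}\label{eq:triple}
U_E(\B_{ij})=\min\{1,s_{ij}+\delta_{ij}\}~,\qquad U_{EM}(\B_{ij})=\min\{1,s_{ij}\}~.
\end{align}
On the other events, for both $m=E$ and $m=EM$, define $U_m(\emptyset)=0$, $U_m(\{0,1\}^2)=1$ and
\begin{align*}
U_m(\{(i,j)\})&=\min\{P_{i,0|0}+P_{j,1|0},\ P_{i,0|1}+P_{j,1|1}\}~,\\
U_m(\{(i,0),(i,1)\})&=P_{i,0|0}+P_{0,1|0}+P_{1,1|0}~,\\
U_m(\{(0,j),(1,j)\})&=P_{j,1|1}+P_{0,0|1}+P_{1,0|1}~,\\
U_m(\{(0,j),(1,j')\})&=\min\{1,\ s_{0j'},\ s_{1j}\}~.
\end{align*}
Finally, let $L_m(\B)=1-U_m(\{0,1\}^2\setminus\B)$. The following is Proposition 2.1 of \cite{kamat}. I prove it in Appendix \ref{sec:proof}.

\begin{proposition}\label{prop}
Assume \eqref{eq:P}, and let $m\in\{E,EM\}$. A real function $\mu$ on the subsets of $\{0,1\}^2$ belongs to $\Theta_m$ if and only if
\begin{align}\label{eq:char}
\mu(\B)=\sum_{b\in\B}\mu(\{b\})\quad\text{and}\quad L_m(\B)\le\mu(\B)\le U_m(\B)\quad\text{for all }\B\subseteq\{0,1\}^2~.
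\end{align}
Moreover, $\{\mu(\B):\mu\in\Theta_m\}=[L_m(\B),U_m(\B)]$ for every $\B\subseteq\{0,1\}^2$.
\end{proposition}

The first assertion shows that $U_m$ determines $\Theta_m$, and the second shows that $\Theta_m$ determines $U_m$. The two identified sets therefore differ exactly when $U_E\neq U_{EM}$. Comparing the two expressions in \eqref{eq:triple} gives Corollary 2.1 of \cite{kamat}.

\begin{corollary}
Assume \eqref{eq:P}. Then $\Theta_{EM}\subsetneq\Theta_E$ if and only if some pair $(i,j)$ has both $\delta_{ij}>0$ and $s_{ij}<1$.
\end{corollary}

The proof explains these two conditions. Under monotonicity, $s_{ij}<1$ says that the compliers' marginal distributions force some of them into the cell $(i',j')$. Without monotonicity, one can replace a never-taker with $Y_0=i$ and an always-taker with $Y_1=j$ by a defier and a complier, both with outcomes $(i,j)$, and leave the data unchanged. The additional compliers make room to move mass out of $(i',j')$. The largest mass for which this exchange is possible is $\delta_{ij}$.

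\begin{remark}
\cite{kamat} obtains the bounds by enumerating the vertices of dual linear programs for each event and each model, following \cite{bp}. He then shows that the bounds describe the identified sets by a facet enumeration for each model, following \cite{bsv19}. Below, Parts 1 and 2 replace the facet enumerations and Part 3 replaces the vertex enumerations.
\end{remark}

\begin{remark}\label{rem:E}
The inequalities that describe $\Theta_E$ in Part 2 are known, also without \eqref{eq:P} and for more general instruments; see \cite{bmm}, \cite{rr14} and \cite{mhm}. \cite{bmm} use Artstein's theorem, and \cite{song} use Strassen's theorem. The argument closest to mine is the elementary one of \cite{rr24}. For each value of the instrument, they express eight probabilities through one free parameter and compare its four lower bounds with its four upper bounds. Lemma \ref{lem} has two cases and a symmetry in place of these sixteen comparisons, and it also covers $\Theta_{EM}$, which their theorem does not treat. The product formula \eqref{eq:glue}, which joins the two values of the instrument, is their Lemma 4.
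\end{remark}

\begin{remark}
Several other ingredients are standard, and I verify them where they are used. The margins of the compliance types are identified as in \cite{ir}. The bounds \eqref{eq:frechet} are those of \cite{frechet}; see \cite{tbs} for a recent use of couplings of the complier margins. \cite{rr10} describe how the distributions of the types can vary when defiers are allowed. A numerical instance of the exchange described above appears in \citet[Appendix B.1]{kmr}.
\end{remark}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}-\arabic{equation}}

\section{Proof of Proposition \ref{prop}}\label{sec:proof}

A \emph{table} is a nonnegative $2\times2$ matrix $T$, with rows indexed by the value $i$ of $Y_0$ and columns by the value $j$ of $Y_1$. I identify it with the measure $T(\B)=\sum_{(i,j)\in\B}T_{ij}$, and write $T_{i\cdot}$ and $T_{\cdot j}$ for its row and column sums. A \emph{probability table} has total mass one. Let $x^+=\max\{x,0\}$, and let $|u|=u_0+u_1$ for $u\in\mathbf{R}^2_+$.

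Suppose that $u,v\in\mathbf{R}_+^2$ and $|u|=|v|$. Every table with row sums $u$ and column sums $v$ satisfies
\begin{align}\label{eq:frechet}
(u_i-v_{j'})^+\le T_{ij}\le\min\{u_i,v_j\}~,
\end{align}
where the lower bound follows from $T_{ij}=u_i-T_{ij'}$. Since $u_0-v_0=v_1-u_1$, the \emph{comonotone} table
\begin{align*}
\begin{pmatrix}\min\{u_0,v_0\}&(u_0-v_0)^+\\ (u_1-v_1)^+&\min\{u_1,v_1\}\end{pmatrix}
\end{align*}
has these margins and has a zero off the diagonal. It attains the upper bounds in \eqref{eq:frechet} on the diagonal and the lower bounds off it. The same construction with the column labels exchanged attains the other four bounds.

\bigskip
\noindent\textbf{Part 1: Sums of three tables.} Take any $n,a,r,c\in\mathbf{R}^2_+$ with
\begin{align}\label{eq:mass}
|r|=|c|=1-|n|-|a|~.
\end{align}
Let $\Sum(n,a,r,c)$ be the set of sums $N+A+C$ of tables such that $N$ has row sums $n$, $A$ has column sums $a$, and $C$ has row sums $r$ and column sums $c$. This is a convex set of probability tables.

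\begin{lemma}\label{lem}
A probability table $\mu$ belongs to $\Sum(n,a,r,c)$ if and only if, for all $i,j$,
\begin{gather}
\mu_{i\cdot}\ge n_i+r_i~,\qquad \mu_{\cdot j}\ge a_j+c_j~,\qquad \mu_{ij}\le n_i+a_j+\min\{r_i,c_j\}~,\label{eq:common}\\
\mu_{ij}\ge(r_i-c_{j'})^+~.\label{eq:extra}
\end{gather}
\end{lemma}

\begin{proof}
Necessity follows from $0\le N_{ij}\le n_i$, $0\le A_{ij}\le a_j$ and \eqref{eq:frechet} applied to $C$.

For sufficiency, prescribe the two missing margins: give $N$ the column sums $\mu_{\cdot j}-a_j-c_j$, and give $A$ the row sums $\mu_{i\cdot}-n_i-r_i$. These are nonnegative by \eqref{eq:common}, and their totals are $|n|$ and $|a|$ by \eqref{eq:mass}. Take $N$, $A$ and $C$ to be the comonotone tables with their prescribed margins. Their sum $\nu$ has the same margins as $\mu$, so
\begin{align*}
\nu=\mu+t\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad\text{for some }t\in\mathbf{R}~.
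\end{align*}
Now $N$ vanishes at an off-diagonal cell, say $(i,i')$, and $A$ vanishes at $(i,i')$ or at $(i',i)$.
\begin{itemize}
\item If $A_{ii'}=0$, then $\nu_{ii'}=C_{ii'}=(r_i-c_i)^+\le\mu_{ii'}$ by \eqref{eq:extra}.
\item If $A_{i'i}=0$, then $N_{ii}=n_i$ and $A_{ii}=a_i$, so $\nu_{ii}=n_i+a_i+\min\{r_i,c_i\}\ge\mu_{ii}$ by \eqref{eq:common}.
\end{itemize}
In both cases $t\ge0$. The hypotheses are unchanged when the column labels are exchanged in $\mu$, $a$ and $c$, so the same argument gives an element of $\Sum(n,a,r,c)$ of the displayed form with $t\le0$. By convexity, $\mu\in\Sum(n,a,r,c)$.
\end{proof}

\medskip
\noindent\textbf{Part 2: The identified sets.} From now on, let
\begin{align*}
n_i=P_{i,0|1}~,\qquad a_j=P_{j,1|0}~,\qquad r_i=P_{i,0|0}-P_{i,0|1}~,\qquad c_j=P_{j,1|1}-P_{j,1|0}~.
\end{align*}
These are nonnegative by \eqref{eq:P}, and they satisfy \eqref{eq:mass} because $\sum_{y,d}P_{y,d|z}=1$ for each $z$.

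Split $Q$ into four tables $N,A,C,F$, corresponding to $(D_0,D_1)=(0,0),(1,1),(0,1),(1,0)$. They describe never-takers, always-takers, compliers and defiers, and their sum $\mu$ is the distribution of $(Y_0,Y_1)$. Condition \eqref{eq:data} reads
\begin{align}\label{eq:types}
\begin{aligned}
z=0:&\quad N+C\text{ has row sums }n+r~, &\quad& A+F\text{ has column sums }a~,\\
z=1:&\quad N+F\text{ has row sums }n~, && A+C\text{ has column sums }a+c~.
\end{aligned}
\end{align}
Any four tables satisfying \eqref{eq:types} have total mass one, and so define such a $Q$. I claim that
\begin{align}\label{eq:sets}
\Theta_{EM}=\Sum(n,a,r,c)\quad\text{and}\quad\Theta_E=\Sum(n+r,a,0,0)\cap\Sum(n,a+c,0,0)~.
\end{align}
The first identity is \eqref{eq:types} with $F=0$, and the inclusion $\subseteq$ in the second is immediate from \eqref{eq:types}. Conversely, let $\mu$ lie in the intersection. For each $z$ we have $\mu=T^{0|z}+T^{1|z}$, where $T^{0|z}$ has row sums $P_{i,0|z}$ and $T^{1|z}$ has column sums $P_{j,1|z}$. With $0/0=0$, set
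\begin{align}\label{eq:glue}
Q(i,j,d_0,d_1)=T^{d_0|0}_{ij}\,T^{d_1|1}_{ij}\big/\mu_{ij}~.
\end{align}
Summing over $d_1$ gives $T^{d_0|0}_{ij}$, and summing over $d_0$ gives $T^{d_1|1}_{ij}$. Hence $Q$ satisfies \eqref{eq:data} and has marginal $\mu$, which proves \eqref{eq:sets}.

Applying Lemma \ref{lem} to the three sets $\Sum$ in \eqref{eq:sets}, we find that for a probability table $\mu$,
\begin{align}\label{eq:desc}
\mu\in\Theta_E\iff\text{\eqref{eq:common} holds}~,\qquad
\mu\in\Theta_{EM}\iff\text{\eqref{eq:common} and \eqref{eq:extra} hold}~.
\end{align}

\medskip
\noindent\textbf{Part 3: The bounds.} I show that
\begin{align}\label{eq:max}
\max_{\mu\in\Theta_m}\mu(\B)=U_m(\B)\quad\text{for every }\B\subseteq\{0,1\}^2~.
\end{align}
This is trivial for $\emptyset$ and $\{0,1\}^2$. In the present notation,
\begin{align}\label{eq:s}
s_{ij}=|n|+|a|+r_i+c_j=1-(r_{i'}-c_j)\quad\text{and}\quad\delta_{ij}=\min\{n_i,a_j\}~.
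\end{align}

Take first $m=EM$. By \eqref{eq:sets}, the three tables can be chosen separately. The mass of $N$ can be placed freely within each row and that of $A$ within each column, while $C$ is governed by \eqref{eq:frechet} and the tables attaining it. The maxima are therefore as follows.
\begin{align*}
\begin{array}{l|ccc}
\B&\max N(\B)&\max A(\B)&\max C(\B)\\\hline
\{(i,j)\}&n_i&a_j&\min\{r_i,c_j\}\\
\{(i,0),(i,1)\}&n_i&|a|&r_i\\
\{(0,j),(1,j)\}&|n|&a_j&c_j\\
\{(0,j),(1,j')\}&|n|&|a|&\min\{r_0,c_j\}+\min\{r_1,c_{j'}\}\\
\B_{ij}&|n|&|a|&|r|-(r_{i'}-c_j)^+
\end{array}
\end{align*}
Each line adds up to $U_{EM}(\B)$. For the first three this is direct substitution. For the last two, use \eqref{eq:mass}, \eqref{eq:s} and the identity $\min\{r_0,c_j\}+\min\{r_1,c_{j'}\}=\min\{|r|,\,r_0+c_{j'},\,r_1+c_j\}$.

Take next $m=E$. For a probability table, \eqref{eq:common} is equivalent to the bounds $\mu(\B)\le U_{EM}(\B)$ in the first three lines, by passing to the opposite row or column. The bound in the fourth line is the sum of two bounds from the first. These four bounds thus hold on $\Theta_E$, and they are attained in $\Theta_{EM}\subseteq\Theta_E$.

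Only $\B_{ij}$, the complement of the cell $(i',j')$, remains. Write $\delta=\delta_{ij}$. By \eqref{eq:triple} and \eqref{eq:s}, we must show that the minimum of $\mu_{i'j'}$ over $\Theta_E$ is $(r_{i'}-c_j-\delta)^+$. This is a lower bound, because $\mu_{i'j'}\ge0$ and, by \eqref{eq:common} and $|r|=|c|$,
\begin{align*}
\mu_{i'j'}&=\mu_{i'\cdot}-\mu_{i'j}\ge(n_{i'}+r_{i'})-(n_{i'}+a_j+c_j)=r_{i'}-c_j-a_j~,\\
\mu_{i'j'}&=\mu_{\cdot j'}-\mu_{ij'}\ge(a_{j'}+c_{j'})-(n_i+a_{j'}+r_i)=r_{i'}-c_j-n_i~.
\end{align*}
To attain it, let $e_0,e_1$ be the unit vectors of $\mathbf{R}^2$ and choose
\begin{itemize}
\item $F$ with mass $\delta$ at $(i,j)$ and none elsewhere;
\item $N$ with row sums $n-\delta e_i$ and all its mass in column $j$;
\item $A$ with column sums $a-\delta e_j$ and all its mass in row $i$;
\item $C$ with row sums $r+\delta e_i$, column sums $c+\delta e_j$, and $C_{i'j'}$ at its lower bound in \eqref{eq:frechet}.
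\end{itemize}
These tables satisfy \eqref{eq:types}, and their sum has $\mu_{i'j'}=C_{i'j'}=(r_{i'}-c_j-\delta)^+$. This proves \eqref{eq:max}.

Both assertions of the proposition now follow. Taking complements in \eqref{eq:max} shows that $L_m(\B)$ is the minimum of $\mu(\B)$ over $\Theta_m$. As $\Theta_m$ is convex, $\mu(\B)$ ranges over exactly $[L_m(\B),U_m(\B)]$, and in particular every $\mu\in\Theta_m$ satisfies \eqref{eq:char}. Conversely, a function $\mu$ satisfying \eqref{eq:char} is a probability table, since $L_m\ge0$ and $L_m(\{0,1\}^2)=U_m(\{0,1\}^2)=1$. Its upper bounds on cells, rows and columns give \eqref{eq:common}. When $m=EM$, its lower bounds on cells give \eqref{eq:extra}, since $L_{EM}(\{(i,j)\})=(r_i-c_{j'})^+$ by \eqref{eq:s}. Hence $\mu\in\Theta_m$ by \eqref{eq:desc}.\qed

\end{document}
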